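# The Minimax Price of an Exposure Model under Unrestricted Feedback

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins, Mark, and Newey (1992) estimated an exposure effect by modelling the expectation of exposure given the confounders. They found that enlarging a correct exposure model costs nothing asymptotically, and left open how large it may be. We answer this question when the confounders may depend arbitrarily on earlier exposures and outcomes. We assume bounded exposures and outcomes and a conditional exposure variance bounded below. The exposure model is built from an arbitrary bounded class of functions, a smooth link, an observed offset and an observed multiplier, and it includes complete randomization.

For every such model we determine the minimax error up to constants. With the outcome regression unrestricted, it is $n^{-1/2}+R_n/n$, where $R_n$ is the minimax regret of the class in online regression. When the outcome regression belongs to the same model, it is $n^{-1/2}+D_n/n$, where $D_n$ is the minimax cumulative squared error of estimating a member of the class. The familiar $n^{-1/4}$ requirement on nuisance estimates is therefore necessary for root-$n$ estimation in every such model. For linear and logistic models with $K$ bounded coefficients and covariates bounded in $\ell_1$ norm, the error is of order $n^{-1/2}+K\log(en/K)/n$. The main step converts any difficult prediction problem into confounding that imitates a randomized trial with a constant effect.

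## 1. Introduction

### 1.1 The Problem

At times $t=1,\dots,n$ we observe confounders $X_t$, then an exposure $S_t\in[-1,1]$, then an outcome $Y_t\in[-1,1]$. Dichotomous variables are coded $\pm1$. Let $H_t=(X_1,S_1,Y_1,\dots,X_t)$. The sequential form of the model of Robins, Mark, and Newey (1992), henceforth RMN, is

$$E[Y_t\mid H_t,S_t]=\beta S_t+h_t(H_t),\tag{1}$$

$$E[S_t\mid H_t]=p(X_t),\quad p\in\mathcal P,\qquad \operatorname{var}(S_t\mid H_t)\ge\nu .\tag{2}$$

The functions $h_t$ are unknown, $\mathcal P$ is the exposure model, and $\nu\in(0,1/2]$ is fixed. The law of $X_t$ given the past is unknown and unrestricted. We call this *unrestricted feedback*. At times we add the outcome model

$$E[Y_t\mid H_t]=q(X_t),\quad q\in\mathcal P.\tag{3}$$

Let $\mathcal E_n(\mathcal P)$ be the minimax value of $E|\hat\beta-\beta|$, over all estimators, under (1) and (2). Let $\mathcal E_n^*(\mathcal P)$ be the same quantity under (1)–(3).

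For independent subjects, RMN showed that superfluous terms in a correct parametric exposure model cannot increase the asymptotic variance of their E-estimator. They cautioned that this "free lunch" must end as the model grows, and reported Newey's suggestion that $n^{1/4}$-consistent fitting would suffice. They also pointed to time-varying confounding as the setting in which their approach is especially needed. We find the order of $\mathcal E_n$ and $\mathcal E_n^*$ in that setting, model by model.

### 1.2 A Causal Model

Let $Y_t(s)$ be the outcome had the current exposure been set to $s$. If $E[Y_t(s)\mid H_t]=E[Y_t\mid H_t,S_t=s]$, then $\beta$ is the immediate causal effect of a unit of exposure. Every law in our lower bounds is compatible with this condition. The difficulty we find is thus present without unmeasured confounding.

### 1.3 Relationship to Earlier Work

Under independent sampling, the usual bound on the bias is the product of the two nuisance errors (Chernozhukov et al., 2018). This bound can often be improved. Higher-order and cross-fitted estimators attain the root-$n$ rate at Hölder smoothness above $d/4$ rather than $d/2$, under conditions on the design (Robins et al., 2008; Newey and Robins, 2018). Su et al. (2023) allow about $n^{2/3}$ logistic coefficients. Wang and Shah (2020) combine a sparse exposure model with an arbitrary outcome regression.

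Structure-agnostic lower bounds (Balakrishnan, Kennedy, and Wasserman, 2023; Jin and Syrgkanis, 2024) concern an analyst who knows only neighborhoods of pilot estimates. Our analyst knows the model and may exploit all of its structure.

Feedback is known to be harmful in linear models. Chamberlain (2022) gives failures of identification in panels. Mikusheva and Sølvsten (2023) find a least squares bias of order $K/n$ and remove it when feedback is linear with finitely many lags. Khamaru et al. (2021) and Lin et al. (2023) study dimension-dependent bounds for one coefficient, in a self-normalized loss and without an exposure model. Lee and Ma (2024) use online regression to fit outcome models from adaptive data. We know of no earlier lower bound for an exposure effect that is sharp for an arbitrary function class. That bound is our main contribution.

We borrow several tools: the dual form of regret (Abernethy et al., 2009; Rakhlin and Sridharan, 2014), the conservation of directed information (Massey and Massey, 2005), and the sign device of defensive forecasting (Vovk, Takemura, and Shafer, 2005). Repeatedly transmitting a rescaled estimation error is the coding idea of Schalkwijk and Kailath (1966). The idea that a common cause must spend information to produce dependence goes back to Wyner (1975).

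## 2. The Minimax Error

### 2.1 Exposure Models

Let $\mathcal F$ be any nonempty class of functions from a set into $[-1,1]$. Let $G$ be a known, twice continuously differentiable link on $[-2,2]$ with $G(0)=0$, $G'>0$ and $|G|\le1$. The choice $G(z)=z/2$ gives a linear model, and $G(z)=\tanh(Lz)$ gives a logistic one.

Write $X=(x,a,o)$, where $a\in[0,1]$ is an observed multiplier and $o\in[-1,1]$ is an observed offset. The model generated by $\mathcal F$ is

$$\mathcal P(\mathcal F)=\{X\mapsto G(af(x)+o):f\in\mathcal F\}\cup\{0\}.\tag{4}$$

The zero function includes assignment by a fair coin. If $\mathcal F$ is linear, (4) lies in a generalized linear model with one more covariate.

### 2.2 Two Measures of Size

A *rule* sees $x_1,y_1,\dots,x_j$ and forecasts $y_j$ by $\hat y_j\in[-2,2]$. Its excess loss over $k$ rounds is

$$\sum_{j\le k}\big[(y_j-\hat y_j)^2-(y_j-f(x_j))^2\big].\tag{5}$$

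Consider two games.

* **Game R.** The rule minimizes the supremum of (5) over $f\in\mathcal F$ and all sequences with $|y_j|\le2$.
* **Game D.** The response $y_j=\pm2$ has conditional mean $f(x_j)$. The rule minimizes the supremum of the expectation of (5), which is $\sum_jE\{\hat y_j-f(x_j)\}^2$. The supremum is over $f\in\mathcal F$ and all designs $x_j=x_j(y_1,\dots,y_{j-1})$.

Let $R_n(\mathcal F)$ and $D_n(\mathcal F)$ be the largest values of these games over $0\le k\le n$. Then $0\le D_n\le R_n\le 4n$.

### 2.3 The Result

Theorem A.1 shows that, for every $\mathcal F$ and $n$,

$$\mathcal E_n(\mathcal P(\mathcal F))\asymp \frac1{\sqrt n}+\frac{R_n(\mathcal F)}n,\qquad \mathcal E^*_n(\mathcal P(\mathcal F))\asymp \frac1{\sqrt n}+\frac{D_n(\mathcal F)}n.\tag{6}$$

The constants depend only on $G$ and $\nu$. The class may change with $n$, and no convexity or entropy condition is imposed.

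The quantity $(D_n/n)^{1/2}$ is the best root mean squared error for the regression, averaged over time. Under (3), root-$n$ estimation is therefore possible exactly when this error is $O(n^{-1/4})$. Without (3) that condition remains necessary, and the exact condition is $R_n=O(n^{1/2})$. Table 1 gives examples from Corollary A.1.

**Table 1.** *Order of the minimax error under unrestricted feedback. The last three rows refer to model (4).*

| Model | Outcome unrestricted | Outcome modelled |
|---|---|---|
| $G(\alpha'X)$, $\alpha\in[-1,1]^K$, $\lVert X\rVert_1\le2$, $2\le K\le n$ | $n^{-1/2}+\frac Kn\log\frac{en}K$ | the same |
| Hölder smoothness $s>d/2$ in dimension $d$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Hölder smoothness $s<d/2$ | $n^{-s/d}$ | $n^{-2s/(2s+d)}$ |
| A step at one unknown cut point | $1$ | $1$ |

## 3. Confounding That Imitates a Trial

A normal example, although outside our bounded model, shows the mechanism. A subject has a coefficient $\theta\sim N(0,1)$ and is followed for $T$ periods. Let $m_t$ be the posterior mean of $\theta$ given the subject's past, and let

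$$S_t=a_t(\theta-m_t)+v_t,\qquad Y_t=a_t(\theta-m_t)+\epsilon_t,$$

with independent standard normal errors. Exposure has no effect. Both regressions are linear in the recorded covariates $a_t$ and $o_t=-a_tm_t$.

Take $a_t^2=\tau(1+2\tau)^{t-1}$. The posterior precision before period $t$ is then $a_t^2/\tau$. Given the past, $(S_t,Y_t)$ is normal with mean zero, variances $1+\tau$ and covariance $\tau$. The record therefore has exactly the law of a randomized trial with effect $\tau/(1+\tau)$ and irrelevant covariates. The restriction $a_t\le1$ permits $\tau\sim(\log T)/(2T)$. With $K$ independent subjects and $n=KT$, the spurious effect is about $K\log(n/K)/(2n)$.

Theorem A.2 carries this out for an arbitrary class, with dichotomous data. A least favorable prediction problem may concentrate its difficulty in a few rounds, whereas a constant effect must be imitated at every observation. We therefore skip easy rounds and stretch difficult ones into many weak observations. These observations leak information that could make later rounds easy. The key point is that the total loss is only $O(n\beta)$.

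## 4. E-Estimators That Attain the Bound

Run three copies of a rule for Game R on $\mathcal P$. Call their forecasts at $X_t$ by the names $p_t^+,p_t^-,p_t^0$. Put

$$\hat p_t=\tfrac12(p_t^++p_t^-),\qquad r_t=Y_t-\operatorname{sign}(p_t^+-p_t^-).$$

Give the three copies the responses $S_t+r_t/2$, $S_t-r_t/2$ and $S_t$, respectively. The estimator is

$$\hat\beta=\frac{\sum_t r_t(S_t-\hat p_t)}{\max\{n\nu,\ \sum_t(S_t-p_t^0)^2\}}.\tag{7}$$

The two perturbed copies bound the confounding bias from opposite sides. No outcome regression is fitted.

Under (3), forecast $S_t$ and $Y_t$ by $\hat p_t$ and $\hat q_t$, using a rule for Game D. Then use (7) with $r_t=Y_t-\hat q_t$ and $p_t^0=\hat p_t$. This is the familiar regression of residuals on residuals. By (6), no higher-order correction can improve its worst-case order in any model of the form (4).

## 5. Discussion

RMN observed that least squares is an E-estimator when the exposure model is linear. Suppose that (1) and (2) hold given the whole design, with conditionally independent observations. Let $M$ be the residual projection, and let $v$ and $\epsilon$ be the vectors of exposure and outcome errors. The error of least squares is $v'M(h+\epsilon)/v'Mv$, which is $O_p(n^{-1/2})$ for all $K\le n/2$. With unrestricted feedback, the limit for every estimator falls to $K\asymp\sqrt n/\log n$.

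Confidence intervals pay this price even when all the added terms are superfluous. Theorem A.2 produces a completely randomized law at which any interval valid over the whole model is long.

Some enlargement such as (4) is needed for (6). If $\mathcal P$ consists of all $\pm\frac12$-valued functions on $K\le n$ points, then $D_n\ge K/4$. Yet $O(\log n)$ visits to a point reveal $p$ there with high probability. Root-$n$ estimation is thus possible for $K$ up to a small multiple of $n/\log n$.

Our results concern the worst case over feedback, which may run through the whole record. They do not exclude better rates under finite-lag feedback, or for many independent short histories with common parameters. We have not determined the constants in (6).

## APPENDIX

To avoid questions of measurability we take all laws to be discrete, on an arbitrary covariate space. The upper bounds hold for general laws whenever the rule used is measurable. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $G$ and $\nu$ unless stated otherwise. We write $x^j=(x_1,\dots,x_j)$, and $V$ stands for either $R$ or $D$.

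**Theorem A.1** *For every nonempty class $\mathcal F$ of $[-1,1]$-valued functions, every link $G$ as in Section 2.1, and every $n\ge1$, both relations in (6) hold.*

The proof rests on the next two theorems.

**Theorem A.2** *Let $0<\beta\le1/2$. There are a law $Q$ and a finite mixture $\bar P$ of laws $P_\omega$, all with $S_t,Y_t\in\{-1,1\}$, such that:*

*(a) Under $Q$, $(S_t,Y_t)$ is independent of $H_t$ and equals $(s,y)$ with probability $(1+\beta sy)/4$. Thus (1)–(3) hold with effect $\beta$ and $p=q=0$.*

*(b) Each $P_\omega$ satisfies (1) and (2) for $\mathcal P(\mathcal F)$ with effect zero. If $V=D$, it also satisfies (3).*

*(c) $V_n(\mathcal F)\,\mathrm{TV}(\bar P,Q)\le C(n\beta+1)$, where TV is total variation distance.*

**Theorem A.3** *For any class $\mathcal P$ of $[-1,1]$-valued functions,*
$$\mathcal E_n(\mathcal P)\le C\{n^{-1/2}+R_n(\mathcal P)/n\},\qquad \mathcal E_n^*(\mathcal P)\le C\{n^{-1/2}+D_n(\mathcal P)/n\}.$$

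We first prove three lemmas. An *R-scenario* is a finitely supported law of $\omega=(f,x^k,y^k)$ with $k\le n$, $f\in\mathcal F$ and $|y_j|\le2$. It is a *D-scenario* if also $y_j=\pm2$ and $E(y_j\mid f,x^j,y^{j-1})=f(x_j)$. For $\sigma$-fields $\mathcal G_j\supseteq\sigma(x^j,y^{j-1})$, define its *value* to be

$$\sum_{j\le k}E\big[\{y_j-E(y_j\mid\mathcal G_j)\}^2-\{y_j-f(x_j)\}^2\big].\tag{A.1}$$

The *natural value* uses $\mathcal G_j=\sigma(x^j,y^{j-1})$.

**Lemma A.1** *Optimal rules exist. Every value of a $V$-scenario is at most $V_n$, and the supremum of the natural values is $V_n$.*

*Proof.* Fix $k$. The rules form a convex set that is compact in the product topology. Scenarios are exactly the finite mixtures of the opponent's strategies. For Game D, a random design is written as such a mixture by drawing in advance, given $f$, the covariate for every possible response history.

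The expectation of (5) is continuous and convex in the rule and affine in the scenario. The minimax theorem of Fan (1953) therefore gives $\min\sup=\sup\min$. Against a given scenario the best forecast is the conditional mean, which yields the natural value. Enlarging $\mathcal G_j$ can only decrease (A.1). ∎

**Lemma A.2** *Adjoin finitely valued variables $Z_1,\dots,Z_k$ to a scenario. Its natural value exceeds its value for $\mathcal G_j=\sigma(x^j,y^{j-1},Z^{j-1})$ by at most*
$$8\sum_jI(\omega;Z_j\mid x^j,y^j,Z^{j-1}),$$
*where $I$ denotes conditional mutual information.*

*Proof.* Let $\mu_j$ and $\mu_j'$ be the two conditional means of $y_j$. The difference of the values is $\sum_jE(\mu_j'-\mu_j)^2$. Since $|y_j|\le2$, Pinsker's inequality gives

$$E(\mu'_j-\mu_j)^2\le8I(y_j;Z^{j-1}\mid x^j,y^{j-1})\le 8I(x_j,y_j;Z^{j-1}\mid x^{j-1},y^{j-1}).$$

Let $W=(x^k,y^k)$. Its entropy equals both $I(W;W)$ and $I(W;W,Z^k)$. Expand these by the chain rule, the second in the order $(x_1,y_1),Z_1,(x_2,y_2),Z_2,\dots$, and subtract. This gives

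$$\sum_jI(x_j,y_j;Z^{j-1}\mid x^{j-1},y^{j-1})=\sum_jI(W;Z_j\mid x^j,y^j,Z^{j-1}).$$

Finally, $W$ is a function of $\omega$. ∎

We shall also use the following inequality, valid for any random variables $y$ and $F$:

$$E[(y-Ey)^2-(y-F)^2]\le2\operatorname{cov}(y,F)-\operatorname{var}F.\tag{A.2}$$

In addition, any $N$ rules can be combined into one whose cumulative squared loss exceeds that of the best by at most $32\log N$, on every sequence in $[-2,2]$. This is the exponential weights bound for an exp-concave loss (Cesa-Bianchi and Lugosi, 2006, Chapter 3). We call it *aggregation*.

**Lemma A.3** $V_n(\mathcal P(\mathcal F))\le C\{V_n(\mathcal F)+1\}$.

*Proof.* By aggregation, the zero function costs at most $32\log2$. Take a $V$-scenario for the remaining functions, with covariates $X_j=(x_j,a_j,o_j)$. Put $F_j=f(x_j)$ and $p_j=G(a_jF_j+o_j)$.

Given $\omega$, draw independent $Z_j=\pm2$ with means $F_j$. Let a subscript $j$ on $E$, var or cov denote conditioning on $(X^j,y^{j-1},Z^{j-1})$. Put $J=\sum_jE\operatorname{var}_jF_j$. This is a value of the D-scenario $(f,x^k,Z^k)$, so $J\le D_n(\mathcal F)$.

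The Kullback–Leibler divergence between the laws on $\{\pm2\}$ with means $F_j$ and $E_jF_j$ is at most $(F_j-E_jF_j)^2/3$. By Lemma A.2, the natural value of the scenario is at most

$$\tfrac83J+\sum_jE[(y_j-E_jy_j)^2-(y_j-p_j)^2].$$

If $V=D$, the last sum equals $\sum_jE\operatorname{var}_jp_j\le CJ$.

If $V=R$, let $\lambda_j=a_jG'(a_jE_jF_j+o_j)$ and $\Lambda=\max G'$. By (A.2) and Taylor's formula, the sum is at most $2B+CJ$, where $B=\sum_jE[\lambda_j\operatorname{cov}_j(y_j,F_j)]$. The responses

$$y_j^*=E_jF_j+\lambda_j(y_j-E_jy_j)/(4\Lambda)$$

lie in $[-2,2]$. They define an R-scenario for $\mathcal F$ whose value, with the present conditioning, is $B/(2\Lambda)-J$. Hence $B\le4\Lambda R_n(\mathcal F)$. Lemma A.1 completes the proof. ∎

*Proof of Theorem A.2.* Write $V_n=V_n(\mathcal F)$. Choose a $V$-scenario with natural value at least $V_n-1$, and draw $\omega$ from it. We use its $k$ rounds to generate the $n$ observations. Round $j$ discloses $x_j$, generates a possibly empty list $Z_j$ of pairs $(S,Y)$, and then discloses $y_j$. These disclosures are internal to the construction. The analyst sees only the triples $(X_t,S_t,Y_t)$.

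At any moment in round $j$, let $E_w$ denote expectation given everything disclosed or generated so far. Put

$$F=f(x_j),\quad g=F-E_wF,\quad u=y_j-E_wy_j,\quad c=E_w(ug),\quad \Delta=2c-E_wg^2 .$$

Note that $\Delta\le E_wu^2\le4$. If $V=D$, the pairs will depend on $\omega$ only through $f$ and quantities already disclosed. In that case $y_j$ retains conditional mean $F$, and so $c=E_wg^2$.

*Step 1: one observation.* Suppose $\Delta\ge A\beta$, where the constant $A$ is chosen below. Then

$$c\ge A\beta/2,\qquad E_wg^2\le2c.\tag{A.3}$$

For $a\in(0,1]$ there is a unique $m=m(a)\in[-1,1]$ for which $\varphi=G(a(F-m))$ has $E_w\varphi=0$. It is continuous in $a$.

Since $G(z)/z$ lies between two positive constants, $|m-E_wF|\le CE_w|g|$. Hence $E_w(F-m)^2\le Cc$. Let $\kappa=G'(0)$. Expanding $G$ at zero and subtracting the mean gives

$$\varphi=\kappa ag+e,\qquad E_w|e|\le Ca^2c,\qquad E_w\varphi^2\le Ca^2c,\qquad|\varphi|\le Ca.\tag{A.4}$$

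Set $\psi=\kappa au$ if $V=R$, and $\psi=\varphi$ if $V=D$. In both cases $E_w\psi=0$ and $|\psi|\le Ca$. By (A.4),

$$E_w(\varphi\psi)=\kappa^2a^2c\,\{1+O(a)\}.$$

Choose a constant $a_0\in(0,1]$ so that, for $a\le a_0$, the factor in braces lies in $[1/2,2]$ and $|\varphi|,|\psi|\le1/2$. Take $A=4/(\kappa a_0)^2$. By (A.3) and continuity, some $a\le a_0$ satisfies

$$E_w(\varphi\psi)=\beta,\qquad a^2c\le2\beta/\kappa^2.\tag{A.5}$$

Record the covariate $X=(x_j,a,-am)$. Given $\omega$ and the past, draw independent signs $S$ and $Y$ with means $\varphi$ and $\psi$. Their predictive law is

$$E_w\,\frac{(1+s\varphi)(1+y\psi)}4=\frac{1+\beta sy}4.\tag{A.6}$$

*Step 2: the two laws.* In each round, repeat Step 1, updating $E_w$ each time, as long as $\Delta\ge A\beta$ and fewer than $n$ observations have been generated in all. Let $\sigma$ be the round that generates the $n$th observation. Put $\sigma=\infty$ if no round does.

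If $\sigma=\infty$, complete the record with covariates $(x,0,0)$, for any fixed $x$, and independent fair signs. Let $P_\omega$ be the law of the record given $\omega$, and let $\bar P$ be its mixture over the scenario.

Given $\omega$, each covariate is a function of the earlier pairs. The exposure has conditional mean $G(af(x)+o)$ and variance at least $3/4$, and it is conditionally independent of the outcome. If $V=D$, the outcome has the same conditional mean. This proves (b).

Define $Q$ in the same way as $\bar P$, except that the completing pairs are drawn from (A.6). Whenever Step 1 is performed, $H_t$ is determined by the information on which $E_w$ conditions. Thus (A.6) proves (a). Moreover,

$$\mathrm{TV}(\bar P,Q)\le\Pr(\sigma=\infty).\tag{A.7}$$

*Step 3: the effect on the current round.* Let primes denote quantities after one observation. By Bayes' formula,

$$E_w'g=\frac{S\,E_w(g\varphi)+Y\,E_w(g\psi)+SY\,E_w(g\varphi\psi)}{1+\beta SY},$$

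and the same formula holds with $u$ in place of $g$.

By (A.3), (A.4) and the Cauchy–Schwarz inequality, $E_w|g\varphi|\le Cac$. Also $E_w(g\psi)$ equals $\kappa ac$ or $E_w(g\varphi)$. Hence $|E_w'g|\le Cac$. The bounds $|\varphi|,|\psi|\le Ca$ give $|E_w'u|\le Ca$. The law of total covariance and (A.5) now give

$$c-E_wc'=E_w[(E_w'u)(E_w'g)]\le Ca^2c\le C\beta .$$

The conditional variance of $F$ cannot increase in expectation. Therefore

$$E_w\Delta'\ge\Delta-C\beta.\tag{A.8}$$

*Step 4: the effect on later rounds.* The information $I(\omega;Z_j\mid x^j,y^j,Z^{j-1})$ is at most the expected divergence of the law of $Z_j$ given $(\omega,Z^{j-1})$ from any reference law determined by $(x^j,y^j,Z^{j-1})$.

For the reference law, keep the same stopping rule and make each $S$ an independent fair sign. If $V=R$, let $Y$ retain its mean $\psi$. This is permitted because $\psi$ involves $\omega$ only through $y_j$ and disclosed quantities. If $V=D$, make $Y$ fair as well.

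A sign with mean $\varphi$ has divergence at most $\varphi^2$ from a fair sign. Each observation therefore contributes at most $2E_w\varphi^2\le C\beta$, by (A.4) and (A.5). There are at most $n$ observations. Lemma A.2 gives

$$V_n-1\le Cn\beta+\sum_{j\le k}Eb_j,\tag{A.9}$$

where $b_j=E_w[u^2-(y_j-F)^2]$, evaluated at the start of round $j$.

*Step 5: accounting.* By (A.2), $b_j$ is at most the value of $\Delta$ at the start of round $j$. The event $\{j\le\sigma\}$ is known at that time. When generation stops in round $j$, we have $\Delta<A\beta$ if $j<\sigma$, and $\Delta\le4$ if $j=\sigma$. Let $N_j$ be the length of $Z_j$. Optional stopping in (A.8) gives

$$\sum_{j\le k}E[b_j1\{j\le\sigma\}]\le kA\beta+4+C\beta\sum_jEN_j\le Cn\beta+4.$$

On $\{\sigma=i\}$, condition on $(x^i,y^i,Z^i)$. The remaining rounds form a $V$-scenario of length $k-i$. By Lemma A.1,

$$\sum_{j\le k}E[b_j1\{j>\sigma\}]\le V_n\Pr(\sigma<\infty).$$

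Substituting both bounds in (A.9) yields $V_n\Pr(\sigma=\infty)\le Cn\beta+5$. With (A.7), this proves (c). ∎

*Proof of Theorem A.3.* Write $p_t=p(X_t)$, $v_t=S_t-p_t$ and $\Gamma=\sum_t\operatorname{var}(S_t\mid H_t)\ge n\nu$. By (1), $E[Y_tv_t\mid H_t]=\beta\operatorname{var}(S_t\mid H_t)$. In particular $|\beta|\le\nu^{-1/2}$. Every martingale below has bounded increments, and so has expected absolute value $O(\sqrt n)$.

Use (7) with an optimal rule, and write $R=R_n(\mathcal P)$. Put $d_t^\pm=p_t-p_t^\pm$ and $\delta_t=(p_t^+-p_t^-)/2$. The regret bounds of the two perturbed copies hold on every path. They read

$$\sum_t\{(d_t^\pm)^2+2v_td_t^\pm\pm r_td_t^\pm\}\le R.$$

Now $\pm r_td_t^\pm=\pm r_t(p_t-\hat p_t)-r_t\delta_t$. Also $r_t\delta_t=Y_t\delta_t-|\delta_t|\le0$. Thus

$$\pm\sum_tr_t(p_t-\hat p_t)\le R-2\sum_tv_td_t^\pm .$$

The last sums are martingales, and so is $\sum_tr_tv_t-\beta\Gamma$. The numerator $U$ of (7) therefore satisfies $E|U-\beta\Gamma|\le R+C\sqrt n$.

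The regret bound of the third copy gives $E\sum_t(p_t-p_t^0)^2\le R$. Expanding the square, and using $\Gamma\ge n\nu$, shows that the denominator $W$ satisfies $E|W-\Gamma|\le R+C\sqrt n$. The first assertion follows from

$$|\hat\beta-\beta|\le\frac{|U-\beta\Gamma|+|\beta|\,|W-\Gamma|}{n\nu}.$$

Under (3), run two copies of an optimal rule for Game D. Give them randomized responses $\pm2$ with means $S_t$ and $Y_t$. A random design is a mixture of deterministic ones, as in Lemma A.1. Hence $E\sum_t(p_t-\hat p_t)^2$ and $E\sum_t(q_t-\hat q_t)^2$ are at most $D_n(\mathcal P)$, where $q_t=q(X_t)$.

Now $U-\beta\Gamma$ is a martingale plus $\sum_t(p_t-\hat p_t)(q_t-\hat q_t)$. By the Cauchy–Schwarz inequality, the preceding bounds hold with $D_n(\mathcal P)$ in place of $R$. Averaging the estimator over the randomization cannot increase its risk. ∎

*Proof of Theorem A.1.* The upper bounds follow from Theorem A.3 and Lemma A.3.

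For the lower bounds, every estimator satisfies

$$E_{\bar P}|\hat\beta|+E_Q|\hat\beta-\beta|\ge\beta\{1-\mathrm{TV}(\bar P,Q)\}.$$

Let $C_0\ge2$ be a constant for which Theorem A.2(c) holds. If $V_n\ge4C_0$, take $\beta=V_n/(4C_0n)\le1/2$. Then $\mathrm{TV}\le1/2$, and the minimax error is at least $V_n/(16C_0n)$.

Next fix the covariates and take independent pairs with law (A.6), for $\beta=0$ and for $\beta=1/(2\sqrt n)$. The chi-squared divergence between the two laws is at most $e^{1/4}-1$. This gives a lower bound of order $n^{-1/2}$, which also covers the case $V_n<4C_0$. ∎

**Corollary A.1** *The rates in Table 1 hold. In the second and third rows, $\mathcal F$ is the unit Hölder ball on $[0,1]^d$, and the constants may also depend on $s$ and $d$. In the last row, $\mathcal F=\{x\mapsto\operatorname{sign}(x-\theta):\theta\in[0,1]\}$ on $[0,1]$.*

*Proof.* Suppose that $\mathcal F$ interpolates every vector in $[-\eta,\eta]^\ell$ at some $\ell\le n$ points. Visit each point $\lfloor n/\ell\rfloor$ times. Give the values independent priors with density $\eta^{-1}\cos^2\{\pi z/(2\eta)\}$. Each response has Fisher information at most $1/3$. By the van Trees inequality (Gill and Levit, 1995), the mean squared error after $i$ visits is at least $(i/3+\pi^2/\eta^2)^{-1}$. Summing gives

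$$D_n(\mathcal F)\ge C^{-1}\ell\log(1+\eta^2\lfloor n/\ell\rfloor).\tag{A.10}$$

*The parametric model.* Let $\mathcal F$ consist of all $[-1,1]$-valued functions on $\{1,\dots,K-1\}$. Map $(x,a,o)$ to $X=(ae_x,o)$, where $e_x$ is a coordinate vector. This embeds (4) in the model, with $\alpha=(f,1)$ or $\alpha=0$. Theorem A.1 and (A.10) give the lower bound.

Aggregation over a grid of coefficients with spacing at most $K/n$ gives $R_n(\mathcal P)\le CK\log(en/K)$. Theorem A.3 gives the upper bound.

*Hölder classes.* Disjoint bumps interpolate at $\ell$ points with $\eta\asymp\ell^{-s/d}$. Taking $\ell\asymp n^{d/(2s+d)}$ in (A.10) gives $D_n\ge C^{-1}n^{d/(2s+d)}$.

The class has uniform $\varepsilon$-nets of log-size $O(\varepsilon^{-d/s})$. Aggregation therefore gives $D_n\le C\varepsilon^{-d/s}+n\varepsilon^2$, which matches the lower bound at $\varepsilon=n^{-s/(2s+d)}$.

Under this entropy bound, Theorem 1 of Rakhlin and Sridharan (2014) gives $R_n=O(n^{d/(2s+d)})$ for $s>d/2$ and $R_n=O(n^{1-s/d})$ for $s<d/2$. For the reverse bound take $\ell=n$, independent fair signs $y_j$, and $f(x_j)=\eta y_j$. This scenario has natural value $n(2\eta-\eta^2)\ge C^{-1}n^{1-s/d}$.

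*The cut point.* Draw $\theta$ uniformly from the midpoints of the $2^n$ dyadic intervals of length $2^{-n}$. Let $x_j$ be the midpoint of the dyadic interval of length $2^{1-j}$ that contains $\theta$. Given $(x^j,y^{j-1})$, the value $f(x_j)$ is a fair sign. Hence $D_n\ge n$, and Theorem A.1 applies. ∎
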